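# The Score Nobody Reports: Sample Complexity of Obscurable Fishermen with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An applicant with $k$ optional items on her CV can try all $2^k$ versions and keep the best offer. The paper *Obscurable Fishermen* asks whether an analyst who sees only accepted applications can efficiently estimate the linear policy behind the offers. We show that every method needs $2^{\Omega(k)}$ samples in the worst case, even at constant noise and with known, weakly correlated Gaussian features.

More precisely, suppose the $d$ features are standardized and jointly Gaussian with known covariance, and each has multiple correlation at most $r$ with the others. Suppose the policy has variance at most $1$ and offers have noise variance $\sigma^2$. The worst-case sample size for constant accuracy is then
$$\left(1+\frac{r^2}{1-r^2+\sigma^2}\right)^{\Theta(k)},$$
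up to a factor polynomial in $d,\sigma,1/\sigma$ and $1/(1-r^2)$. For $d$ polynomial in $k$ and fixed noise, this places the boundary of polynomial sample size at $r^2\asymp(\log k)/k$. In a low-noise, high-correlation regime we also find the leading constant in the exponent. The upper bound comes from a convex program, which we do not claim can be solved in polynomial time.

## 1 Introduction

We return to the village that *Obscurable Fishermen* [1] adapts from Roy [13].

Every villager has a score on the Fishing Aptitude Test (FAT) and many minor credentials, such as knot tying and swimming. Each credential says very little about the score. Firms fill in omitted items with conditional expectations, so a villager lists only her good credentials. A firm that reads a long list of good credentials imputes a superb FAT score, better than almost anyone has really earned. Hence almost nobody reports the score.

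A statistician wants to know how much firms would pay for it. She asks:

*How many fishermen must I survey?*

Corollary 3.1 of [1] states a squared error of $(\log n)/n$ times a polynomial in $2^k$, $1/\alpha$ and other parameters. It assumes that each of the $2^k$ versions of an application is chosen with probability at least $\alpha/2^k$. The $2^k$ arises there from a reduction, and [1] suggests that likelihood methods or kernels might give an efficient estimator. We show that, without further assumptions, an exponential cost belongs to the problem itself. For Gaussian features we determine its exponent up to an absolute constant, at every level of correlation and noise.

Section 2 gives the model. Section 3.1 proves the lower bound, which also holds for bounded features. Section 3.2 proves the upper bound and describes three regimes. Section 4 lists what remains open.

### 1.1 Related works

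The model is due to [1], which gives no lower bound, and we know of no published one. It builds on the self-selection model of Cherapanamjeri et al. [4], whose unknown-index version now has much faster algorithms [7, 8, 14]. All features are observed in that line of work. Krishnaswamy et al. [9] and Liu and Garg [10] design decision rules for strategically withheld features. In Milgrom's disclosure theory [12], a skeptical receiver forces full disclosure. The firms here are not skeptical.

The closest lower bounds concern adversarial masking. Diakonikolas et al. [6] study Gaussian regression with adversarially erased coordinates. Caramanis et al. [3] prove exponential sample lower bounds when some samples are masked by an unknown rule. Their hard regression instance is not Gaussian; for Gaussian features with unknown covariance they obtain $e^{\Omega(\sqrt d)}$. In our setting the covariance is known and the agents' rule is fixed, so those constructions do not apply.

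We borrow three ideas. The first is Le Cam's two-point method. The second is that the best of exponentially many Gaussian draws resembles a low-temperature Gibbs sample, as in the random energy model [5]. The third is fitting a choice model through its convex expected maximum [11, 2]. We modify that objective so that it also uses the observed income.

## 2 Model

Throughout, $3\le k<d$, $0\le r<1$ and $\sigma>0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Agents

An agent has features $x\in\mathbb R^d$, of which the first $k$ are optional. An *obscuration pattern* is a set $O\subseteq[k]$ of hidden indices. Features outside $O$ are *shown*.

**Definition 2.1** (Mean offer)**.** The imputed feature vector under pattern $O$ is $\hat x_O:=\mathbb E[x\mid x_j,\ j\notin O]$. Its mean offer under policy $w$ is $m_O:=w^\top\hat x_O$.

As in [1], each pattern has its own independent noise $\varepsilon_O\sim\mathcal N(0,\sigma^2)$, and the agent takes
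$$y:=\max_O\,(m_O+\varepsilon_O),\qquad O^\star:=\arg\max_O\,(m_O+\varepsilon_O).$$

### 2.2 Learner

For each of $n$ independent agents, the learner sees $O^\star$, $y$ and the shown features.

**Assumption 2.1** (Admissible instances)**.** The features satisfy $x\sim\mathcal N(0,\Sigma)$, with $\Sigma_{hh}=1$ and $\operatorname{Var}(x_h\mid x_j,\ j\ne h)\ge1-r^2$ for all $h\in[d]$. The policy satisfies $w^\top\Sigma w\le1$. The learner knows $\Sigma$ and $\sigma$.

In particular, the learner knows all conditional expectations, as Assumption 3.1 of [1] requires.

**Definition 2.2** (Sample complexity)**.** Let $n^\star=n^\star(d,k,r,\sigma)$ be the least $n$ for which some estimator achieves $\|\hat w-w\|_2\le0.1$ with probability at least $0.99$ on every admissible instance. Put
$$\kappa:=\frac{r^2}{1-r^2+\sigma^2},\qquad \Gamma:=\frac{d\,(\sigma+1/\sigma)}{1-r^2}.$$

**Example 2.1** (Weak credentials)**.** Let $\ell=\lfloor(k-1)/2\rfloor$, $J=\{2,\dots,\ell+1\}$ and $\mu=r/\sqrt\ell$. Take independent standard normals $x_1$ (the score) and $z_j$, $j\in J$. Define the credentials and the policy by
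$$x_j=\frac{\mu x_1+z_j}{\sqrt{1+\mu^2}}\quad(j\in J),\qquad w^\top x=\gamma x_1+\theta\sum_{j\in J}z_j.$$
All other features are independent standard normals with weight zero.

Given the others, each feature has variance at least $1/(1+r^2)\ge1-r^2$, so $\Sigma$ is admissible. Also $\det\Sigma=(1+\mu^2)^{-\ell}$, so by Pinsker's inequality the law of $x$ is within $r/2$ of $\mathcal N(0,I)$ in total variation.

Suppose $O$ shows the score and the credentials $A\subseteq J$. Write $T_O=\sum_{j\in A}z_j$. Then
$$m_O=\gamma x_1+\theta T_O,\qquad m_O-m_{O\cup\{1\}}=\frac{\gamma-\theta\mu|A|}{1+\mu^2|A|}\,(x_1-\mu T_O).\tag{1}$$
For the second identity, note that $m_O$ is $(\gamma-\theta\mu|A|)x_1$ plus a function of $x_A$, and that $x_1-\mathbb E[x_1\mid x_A]=(x_1-\mu T_O)/(1+\mu^2|A|)$.

Take $\theta>0$ and $\gamma>\theta\mu\ell$, and ignore the noise for a moment. An agent who shows the score shows exactly the credentials with $z_j>0$. By (1), she must then have $x_1\ge\mu\sum_j(z_j)_+\approx r\sqrt{\ell/2\pi}$, which is far in the tail.

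## 3 Bounds on the number of fishermen

Both bounds are driven by the probability that the least-reported feature is shown. Proofs omitted here are in Appendix A.

### 3.1 Constructing villages that conceal the score

**Theorem 3.1** (Lower bound)**.** *Under Assumption 2.1,*
$$n^\star\ge c\,(1+\kappa)^{ck}.$$
*If $\kappa\ge2$, then also $n^\star\ge(c\kappa)^{(k-2)/4}$.*

Call two admissible policies $w,w'$ with the same $\Sigma$ a *$p$-concealed pair* if:

1. $(w-w')^\top x$ is independent of $(x_2,\dots,x_d)$;
2. $|w_1-w_1'|>0.2$;
3. under each policy, feature $1$ is shown with probability at most $p$.

**Lemma 3.1** (Concealed pairs are hard to distinguish)**.** *If a $p$-concealed pair exists, then $n^\star\ge1/(3p)$.*

We build two such pairs. The first shows that the effect in Example 2.1 survives noise.

**Lemma 3.2** (Weak correlation)**.** *Example 2.1 contains a $p$-concealed pair with $p=7\exp(-ckr^2/(1+\sigma^2))$.*

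In the second, the score is almost exactly the normalized total of $k-1$ subscores. Showing the better half of the subscores beats showing the total, unless the subscores nearly coincide.

**Lemma 3.3** (Strong correlation)**.** *If $\kappa\ge2$, there is a $p$-concealed pair with $p=(C/\kappa)^{(k-2)/4}$.*

*Proof of Theorem 3.1.* Lemmas 3.1 and 3.3 give the second bound. It implies the first when $\kappa$ exceeds a large absolute constant $\kappa_0$. For $\kappa\le\kappa_0$, use Lemmas 3.1 and 3.2 together with
$$\frac{r^2}{1+\sigma^2}=\frac{\kappa}{1+\kappa}\ge\frac{\ln(1+\kappa)}{1+\kappa_0}.\qquad\square$$

Gaussian features violate the boundedness required by Assumption 3.2 of [1], but the lower bound does not rely on this.

**Corollary 3.1** (Bounded features)**.** *In the instances above, clip every feature to $[-B,B]$, where $B=C\sqrt{k\ln\Gamma}$. Let firms impute under the clipped distribution, and let the learner know it. The sample size bounds of Theorem 3.1 still hold.*

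### 3.2 Estimating $w$

Write $\hat x^{(i)}$ for the imputed vector of agent $i$'s accepted application. For a shift $K>0$, define
$$\Psi(u):=\tfrac12\,\mathbb E\Big(K+\max_O\,(u^\top\hat x_O+\varepsilon_O)\Big)_+^2.$$
This function is convex and does not involve the true policy. Our estimator is
$$\hat w\in\arg\min_{u^\top\Sigma u\le1}\ \Big\{\Psi(u)-\frac1n\sum_{i=1}^n(K+y^{(i)})_+\,u^\top\hat x^{(i)}\Big\}.\tag{2}$$

**Theorem 3.2** (Upper bound)**.** *Under Assumption 2.1, with $K$ chosen from $d,k,r,\sigma$, estimator (2) satisfies*
$$\mathbb E\|\hat w-w\|_2^2\le\frac{C\,\Gamma^7(1+\kappa)^{2k}}{n}.$$
*If $\sigma\le1$, the factor $(1+\kappa)^{2k}$ can be replaced by $(C/\sigma)^{k/2}$.*

The main step limits how well any admissible instance can conceal a feature.

**Lemma 3.4** (Every feature is sometimes shown)**.** *On every admissible instance:*

*(a) each feature is shown with probability at least $2^{-8}(1+\kappa)^{-2k}$;*

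*(b) if $\sigma\le1$, then $\Pr(O^\star=\emptyset)\ge(c\sigma)^{k/2}$.*

Next, selection cannot squeeze out the variation in a feature that is shown.

**Lemma 3.5** (Accepted applications vary in every direction)**.** *If each feature of an admissible instance is shown with probability at least $p>0$, then*
$$\mathbb E[\hat x_{O^\star}\hat x_{O^\star}^\top]\succeq\lambda\Sigma,\qquad\lambda=\frac{c\,p}{\Gamma^2\,(k+\ln(1/p))}.$$

This variation is all that the convex program needs.

**Lemma 3.6** (Error of the convex program)**.** *Suppose an admissible instance has $\mathbb E[\hat x_{O^\star}\hat x_{O^\star}^\top]\succeq\lambda\Sigma$ with $0<\lambda\le1$. Let $K=C_0(1+\sigma)\sqrt{d+\ln(1/\lambda)}$ for a large absolute constant $C_0$. Then*
$$\mathbb E\|\hat w-w\|_2^2\le\frac{C\,\Gamma^2\,(d+\ln(1/\lambda))}{\lambda n}.$$

*Proof of Theorem 3.2.* Let $p$ be either bound from Lemma 3.4, and take $\lambda$ from Lemma 3.5. Both $1+\kappa$ and $1/\sigma$ are at most $\Gamma$, so $\ln(1/p)$ and $\ln(1/\lambda)$ are at most $Cd\ln\Gamma$. Lemma 3.6 bounds the error by $C\Gamma^4d^2(\ln\Gamma)^2/(pn)\le C\Gamma^7/(pn)$. $\square$

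By Markov's inequality, the two theorems give
$$c\,(1+\kappa)^{ck}\ \le\ n^\star\ \le\ C\,\Gamma^7(1+\kappa)^{2k}.\tag{3}$$

**Corollary 3.2** (Three regimes)**.** *Under Assumption 2.1, let $k\to\infty$ with $d$ polynomial in $k$.*

*(a) For fixed $r\in(0,1)$ and $\sigma>0$, we have $n^\star=2^{\Theta(k)}$.*

*(b) For fixed $\sigma$ and $r=r(k)\le1/2$, the sample complexity is polynomial in $k$ if and only if $r^2=O((\log k)/k)$.*

*(c) If $\sigma\to0$ and $1-r^2=\sigma^2$, then $n^\star=\sigma^{-(1/2+o(1))k}$.*

*Proof.* Parts (a) and (b) follow from (3), using $\ln(1+\kappa)\asymp r^2$ in (b). In (c), $\kappa\asymp\sigma^{-2}$ and $\Gamma\le2d/\sigma^3$. Apply the second statement of each theorem. $\square$

Taking $\sigma=1/k$ in (c) gives $n^\star=k^{(1/2+o(1))k}$. This exceeds every polynomial in $2^k$, $1/\sigma$ and $1/(1-r^2)$.

These results do not contradict Corollary 3.1 of [1]. In a $p$-concealed pair, half of the patterns have total probability at most $p$, so $\alpha\le2p$. Conversely, the assumption on $\alpha$ makes every feature appear with probability at least $\alpha/2$, and Lemmas 3.5 and 3.6 then give a bound free of $2^k$. For Gaussian features, the unavoidable exponential in the sample size therefore sits in $1/\alpha$, and weak correlation is enough to put it there.

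## 4 Conclusion and Future Work

For admissible Gaussian features and constant accuracy, strategic obscuration costs $(1+\kappa)^{\Theta(k)}$ samples, up to a factor polynomial in $\Gamma$. The lower bound covers every estimator, including likelihood and kernel methods.

Two questions remain. First, the constants in the exponents of (3) do not match. We have not optimized the very small constant in Lemma 3.2, and we identify the leading constant only in Corollary 3.2(c). Second, our upper bound concerns samples. The direct way to obtain a stochastic gradient of (2) simulates an agent and inspects all $2^k$ patterns. We do not know whether polynomial time is possible throughout the range $r^2=O((\log k)/k)$.

## A Supplementary material

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use the standard bounds
$$\tfrac14e^{-u^2}\le\Phi(-u)\le e^{-u^2/2},\qquad\frac{\phi(u)}{\Phi(-u)}\le1+u\qquad(u\ge0).\tag{4}$$
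Ties between offers have probability zero and are ignored.

### A.1 Proofs for Section 3.1

*Proof of Lemma 3.1.* Run both policies with the same features and noises. By condition 1, they make the same offer to every pattern that hides feature $1$. If both winners hide it, then the winners and the observations coincide. By condition 3, the laws of one observation are within $2p$ in total variation, so the laws of $n$ observations are within $2np$.

By condition 2, a successful estimator identifies the policy with probability at least $0.99$ under each law. Hence $2np\ge0.98$. $\square$

*Proof of Lemma 3.2.* In Example 2.1, take the two policies
$$(\gamma,\theta\sqrt\ell)=(0.6,\ 0.4)\qquad\text{and}\qquad(\gamma,\theta\sqrt\ell)=(0.9,\ 0.4-0.3r).$$
Both have variance $\gamma^2+\theta^2\ell\le1$. Their difference is $0.3(x_1-\mu\sum_jz_j)$, which is uncorrelated with, hence independent of, the other features. Since $w_1=\gamma-\theta\mu\ell$, their first coefficients differ by $0.3(1+r^2)$.

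It remains to check condition 3. Fix either policy. Then $\theta\ge0.1/\sqrt\ell$, and the fraction in (1) is at least $0.1$. Put
$$\beta=\frac{\sqrt\ell}{2\sigma},\qquad q=\frac1{40\sqrt{1+\sigma^2}},$$
so that $\beta\theta\ge2q$.

**Step 1: higher mean offers are much more likely to win.** Write $u_O=(y-m_O)/\sigma$. Given $x$, the density of $(y,O^\star=O)$ is $\sigma^{-1}\phi(u_O)\prod_{O'\ne O}\Phi(u_{O'})$. The conditional law $\pi$ of $O^\star$ given $(x,y)$ therefore satisfies $\pi(O)\propto\phi(u_O)/\Phi(u_O)$.

Let $\mathcal G$ be the event that $u_O\ge\sqrt\ell/2$ for all $O$. It is determined by $(x,y)$. The logarithmic derivative of $\phi/\Phi$ at $u$ is at most $-u$. Thus, on $\mathcal G$,
$$m_O\ge m_{O'}\quad\Longrightarrow\quad\pi(O)\ge e^{\beta(m_O-m_{O'})}\,\pi(O').\tag{5}$$
At least $\ell$ optional features affect no mean offer, so at least $2^\ell$ patterns attain $\max_Om_O$. By (4) and $e^{-t}\le1/t$,
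$$\Pr(\mathcal G^c)\le\Phi(\sqrt\ell/2)^{2^\ell}\le\exp\big(-\tfrac14\,2^\ell e^{-\ell/4}\big)\le4e^{-0.4\ell}.$$

**Step 2: an agent who shows the score has selected good credentials.** Fix $(x,y)\in\mathcal G$, and let $\pi_1$ be $\pi$ conditioned on showing feature $1$. Let $I_j$ indicate that credential $j$ is shown. By (1), showing it adds $\theta z_j$ to the mean offer.

By (5), given the status of all other features, the favorable choice $I_j=\mathbf 1\{z_j>0\}$ has odds at least $e^{2q|z_j|}$. By averaging, this also holds given only $(I_i)_{i<j}$. Hence
$$\mathbb E_{\pi_1}\big[e^{-qz_jI_j}\mid(I_i)_{i<j}\big]\le\psi(qz_j),\qquad\psi(u):=\frac{1+e^u}{1+e^{2u}},$$
and so $\mathbb E_{\pi_1}e^{-qT_O}\le\prod_j\psi(qz_j)$. Moreover,
$$\frac{\psi(u)+\psi(-u)}2=\frac{1+\operatorname{sech}u}2\le1-\frac{u^2}4+\frac{u^4}8.$$
As $q\le1/40$, this gives $\mathbb E\,\psi(qz_j)\le e^{-q^2/5}$. Apply Markov's inequality under $\pi_1$ and average over $(x,y)$ to get
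$$\Pr\big(\mathcal G,\ 1\notin O^\star,\ T_{O^\star}\le q\ell/10\big)\le e^{q^2\ell/10}\,\mathbb E\prod_j\psi(qz_j)\le e^{-q^2\ell/10}.$$

**Step 3: with good credentials, hiding the score is better.** Except with probability $e^{-r^2q^2\ell/800}$, we have $x_1\le rq\sqrt\ell/20$. Assume this and $\mathcal G$. If $1\notin O$ and $T_O>q\ell/10$, then (1) gives
$$m_{O\cup\{1\}}-m_O\ge rq\sqrt\ell/200.$$
By (5) and $1/\sigma\ge40q$, we get $\pi(O)\le e^{-rq^2\ell/10}\,\pi(O\cup\{1\})$. The map $O\mapsto O\cup\{1\}$ is injective on these patterns, so their total $\pi$-mass is at most $e^{-rq^2\ell/10}$.

Adding the four terms,
$$\Pr(1\notin O^\star)\le4e^{-0.4\ell}+e^{-q^2\ell/10}+e^{-r^2q^2\ell/800}+e^{-rq^2\ell/10}\le7e^{-r^2q^2\ell/800}.$$
Since $\ell\ge k/4$, the lemma follows. $\square$

*Proof of Lemma 3.3.* Now let $\ell=k-1$, $J=\{2,\dots,k\}$ and $\delta=(2/\kappa)^{1/4}\le1$. Since $\kappa\le\sigma^{-2}$, we have $\sqrt2\,\sigma\le\delta^2$. Take independent standard normals $(g_j)_{j\in J}$ and $\xi$, and set
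$$t=\frac1{\sqrt\ell}\sum_jg_j,\qquad z_j=g_j-\frac t{\sqrt\ell},\qquad\tilde x_j=\frac t{\sqrt\ell}+\delta z_j,\qquad\tilde x_1=t+\delta^2\xi.$$
Then $t,z,\xi$ are independent, $\sum_jz_j=0$, and $t=\sum_{j\in J}\tilde x_j/\sqrt\ell$. Let $x_1,\dots,x_k$ be the $\tilde x_j$ rescaled to unit variance. The other features are independent standard normals.

**The pair.** The covariance of $\tilde x_J$ has eigenvalues $1$ and $\delta^2$. Consequently, the precision matrix of $(\tilde x_1,\tilde x_J)$ has diagonal entry $\delta^{-4}$ at index $1$, and at most $\delta^{-2}+\delta^{-4}/\ell$ on $J$. The corresponding variances are at most $2$ and $1$. Hence
$$(\Sigma^{-1})_{hh}\le2\delta^{-4}=\kappa\le1/(1-r^2)$$
for all $h$, and $\Sigma$ is admissible. The policies $w^\top x=t/2$ and $w'^\top x=\tilde x_1/2$ are admissible. They differ by $\delta^2\xi/2$, with $w_1=0$ and $w_1'\ge1/2$. So conditions 1 and 2 hold.

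**Showing the score.** Suppose $1\notin O$. Under $w'$, we have $2m_O=t+\delta^2\xi$. Under $w$, we have $2m_O=t+\delta^2(\xi-\mathbb E[\xi\mid x_j,\ j\notin O])$. In both cases $\delta^2$ multiplies a linear form in $(g,\xi)$ of variance at most $1$. Therefore
$$2m_O\le t+\delta^2\|(g,\xi)\|_2.\tag{6}$$

**Showing the better half.** Let $a=\lceil\ell/2\rceil$. For any fixed $A\subseteq J$ of size $a$, symmetry makes $\mathbb E[t\mid x_A]$ a multiple of $\sum_A\tilde x_j$. Using $\operatorname{Var}(\sum_Az_j)=a(\ell-a)/\ell$, we find
$$\mathbb E[t\mid x_A]=\frac{t+\delta(\sqrt\ell/a)\sum_Az_j}{1+\delta^2(\ell-a)/a}.$$
Let $O'$ hide all optional features except the set $A$ of the $a$ largest $z_j$. The partial sums of the $z_j$ in decreasing order form a concave sequence. It vanishes at $0$ and $\ell$, and its maximum is $\|z\|_1/2$. Since $\min(a,\ell-a)\ge\ell/3$, it follows that $\sum_Az_j\ge\|z\|_1/6$. Under either policy,
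$$2m_{O'}\ge t-\delta^2|t|+\frac{\delta\|z\|_1}{12\sqrt\ell}.\tag{7}$$

**Comparing the two.** Fix $O$ with $1\notin O$, and write $\varepsilon_O-\varepsilon_{O'}=\sqrt2\,\sigma\zeta$. Given $(g,\xi)$, the variable $\zeta$ is standard normal. So $G=(g,\xi,\zeta)\sim\mathcal N(0,I_{\ell+2})$. If $O$ wins, then (6) and (7) imply
$$\|z\|_1\le48\,\delta\sqrt\ell\,\|G\|_2.$$
This event depends only on the direction of $G$, so it is independent of $\|G\|_2$. Also $\Pr(\|G\|_2\le2\sqrt\ell)\ge1/2$ by Markov's inequality. Hence
$$\Pr(O^\star=O)\le2\Pr(\|z\|_1\le96\,\delta\ell).$$
Any $\ell-1$ coordinates of $z$ have covariance determinant $1/\ell$, so their density is at most $\sqrt\ell$. The set $\{\|u\|_1\le\rho\}$ in $\mathbb R^{\ell-1}$ has volume $(2\rho)^{\ell-1}/(\ell-1)!$. Summing over the $2^\ell$ choices of $O$,
$$\Pr(1\notin O^\star)\le2^{\ell+1}\sqrt\ell\,\frac{(192\,\delta\ell)^{\ell-1}}{(\ell-1)!}\le(C\delta)^{k-2}.\qquad\square$$

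*Proof of Corollary 3.1.* Let $x'$ be the clipped vector and $m'_O$ its mean offers. On the event $\|x\|_\infty<B$, we have $x'=x$ and $m_O'=\mathbb E[w^\top x'\mid x_j,\ j\notin O]$. All four policies above have $\|w\|_\infty\le1$, so
$$\mathbb E\big[|m_O'-m_O|\,\mathbf 1\{\|x\|_\infty<B\}\big]\le\mathbb E|w^\top(x'-x)|\le de^{-B^2/2}.$$
Given $x$, the two vectors of noisy offers are within $\sum_O|m_O'-m_O|/\sigma$ in total variation. Clipping therefore moves the law of one observation by at most
$$(2d+2^kd/\sigma)\,e^{-B^2/2}\le\Gamma^{-2k}.$$
This is at most the value of $p$ in Lemma 3.2 or 3.3, where we may assume $c\le1\le C$. The two clipped laws are thus within $4p$ of each other, and the proof of Lemma 3.1 gives $n\ge1/(5p)$. $\square$

### A.2 Proofs for Section 3.2

Write $x=\Sigma^{1/2}g$ with $g\sim\mathcal N(0,I_d)$. Then $x_j=\langle f_j,g\rangle$ for unit vectors $f_j$. Let $P_O$ be the orthogonal projection onto $\operatorname{span}\{f_j:j\notin O\}$, and let $v=\Sigma^{1/2}w$. We have
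$$\|v\|\le1,\qquad\hat x_O=\Sigma^{1/2}P_Og,\qquad m_O=\langle P_Ov,g\rangle.$$
All the points $P_Ov$ lie on the sphere with center $v/2$ and radius $\|v\|/2$. Hence **every difference $m_O-m_{O'}$ is $1$-Lipschitz in $g$.** These differences depend only on the component of $g$ in the $k$-dimensional space $E=\{f_j:j>k\}^\perp$.

**Lemma A.1** (Winning is a one-sided constraint)**.** *Let $G$ be a standard Gaussian vector and $\zeta$ an independent standard normal. Let $H$ be a random $1$-Lipschitz function, independent of both. Fix $s>0$ and a unit vector $e$. There are a $\sigma$-field $\mathcal F$ and standard normals $U,W$, with $W$ being $\mathcal F$-measurable and $U$ independent of $\mathcal F$, such that*
$$\langle e,G\rangle=\frac{sU+W}{\sqrt{1+s^2}},\qquad\{s\zeta>H(G)\}=\{U>\tau\}$$
*for some $\mathcal F$-measurable $\tau\in[-\infty,\infty]$.*

*Proof.* Put $\eta=\langle e,G\rangle$, $U=(s\eta+\zeta)/\sqrt{1+s^2}$ and $W=(\eta-s\zeta)/\sqrt{1+s^2}$. Let $\mathcal F$ be generated by $W$, $G-\eta e$ and $H$. With these fixed, raising $U$ raises $\eta$ and $s\zeta$ by the same amount. So $s\zeta-H(G)$ is continuous and nondecreasing in $U$. $\square$

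*Proof of Lemma 3.4(a).* Fix $h\in[k]$. Let $\mathcal H$ be the set of patterns hiding $h$, and write $O^+=O\setminus\{h\}$ for $O\in\mathcal H$.

**Step 1: a fair contest.** Consider the $2^k$ numbers $m_O+\varepsilon_O$ and $m_O+\varepsilon_{O^+}$, for $O\in\mathcal H$. These would be the offers if showing $h$ had no effect. Let $\mathcal E_O$ be the event that $m_O+\varepsilon_{O^+}$ is the largest. The events $\mathcal E_O$ are disjoint. By symmetry, their union has conditional probability $1/2$ given any $g$.

We have $P_{O^+}-P_O=\nu_O\nu_O^\top$, where the unit vector $\nu_O\in E$ is parallel to $f_h-P_Of_h$. Choose its sign so that $\langle\nu_O,v\rangle\ge0$. Then $m_{O^+}\ge m_O$ whenever $\langle\nu_O,g\rangle\ge0$. Consequently,
$$\mathcal E_O\cap\{\langle\nu_O,g\rangle\ge0\}\ \subseteq\ \{h\notin O^\star\}.\tag{8}$$

**Step 2: a change of measure.** Let $e_0\in E$ be a unit vector orthogonal to all $f_j$ with $j\ne h$. Assumption 2.1 says that $\langle e_0,f_h\rangle^2\ge1-r^2$. Put $E'=E\cap e_0^\perp$. Since $P_Of_h\perp e_0$ and $\|f_h-P_Of_h\|\le1$, we can write
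$$\nu_O=a\,e_0+b\,e_O,\qquad a^2\ge1-r^2,\qquad a^2+b^2=1,$$
with $e_O\in E'$ a unit vector. Let $\xi=\langle e_0,g\rangle$, and let $g'$ be the component of $g$ in $E'$. The events $\mathcal E_O$ depend only on $g'$ and the noises.

Set $L=\sqrt{1+\kappa}$. Let $Q$ be the law under which $g'=G/L$, with $G$ standard Gaussian on $E'$, and everything else is unchanged. Comparing densities shows that $\Pr(\mathcal A)\ge L^{-k}Q(\mathcal A)$ for every event $\mathcal A$.

**Step 3: the chance that showing helps.** Under $Q$, the event $\mathcal E_O$ has the form in Lemma A.1, with $\zeta=\varepsilon_{O^+}/\sigma$ and $s=L\sigma$. Applying that lemma in direction $e_O$ gives
$$\langle\nu_O,g\rangle=a\xi+\frac{b\,(sU+W_O)}{L\sqrt{1+s^2}}.$$
Given $\mathcal F$ and $\mathcal E_O$, the variable $U$ stochastically dominates a standard normal, and $\xi$ is an independent standard normal. Choosing the sign of $e_O$ so that $b\ge0$, we obtain
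$$Q\big(\langle\nu_O,g\rangle\ge0\mid\mathcal F,\mathcal E_O\big)\ge\Phi(-\chi_O|W_O|),$$
where $\chi_O\ge0$ and
$$\chi_O^2=\frac{b^2}{a^2L^2(1+s^2)+b^2s^2}\le\frac{b^2}{L^2(a^2+\sigma^2)}\le\frac\kappa{1+\kappa}=:\chi^2.$$
By (4) and (8),
$$Q(h\notin O^\star)\ge\tfrac14\sum_{O\in\mathcal H}\mathbb E_Q\big[\mathbf 1_{\mathcal E_O}e^{-\chi^2W_O^2}\big].$$
Each of the $2^{k-1}$ variables $W_O$ is standard normal. By a union bound, all satisfy $W_O^2\le(k+2)\ln4$ with probability at least $3/4$. This event meets $\bigcup_O\mathcal E_O$ with probability at least $1/4$. Therefore
$$\Pr(h\notin O^\star)\ge L^{-k}\cdot\tfrac1{16}\,4^{-\chi^2(k+2)}\ge2^{-8}(1+\kappa)^{-(1/2+\ln4)k},$$
where we used $\chi^2\le\min\{1,\ln(1+\kappa)\}$. Finally, $1/2+\ln4<2$. $\square$

*Proof of Lemma 3.4(b).* Let $v_E$ and $g_E$ be the components of $v$ and $g$ in $E$, and put $\Delta=g_E-\sqrt k\,v_E$. For any $O$, the vector $u=v-P_Ov$ lies in $E$ and satisfies $\langle u,v_E\rangle=\|u\|^2$. So
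$$m_\emptyset-m_O=\sqrt k\,\|u\|^2+\langle u,\Delta\rangle\ge-\frac{\|\Delta\|^2}{4\sqrt k}.$$
Consider the event that all $k$ coordinates of $\Delta$, in an orthonormal basis of $E$, lie in $[-\sqrt\sigma,\sqrt\sigma]$. On it $\|g_E\|\le2\sqrt k$, so its probability is at least $(2\sqrt\sigma)^k(2\pi)^{-k/2}e^{-2k}$. On it we also have $m_O\le m_\emptyset+\sigma\sqrt k/4$ for all $O$.

The empty pattern then wins if $\varepsilon_\emptyset\ge2\sigma\sqrt k$ and all other noises are at most $1.7\sigma\sqrt k$. By (4), this independent event has probability at least $e^{-4k}/8$. Multiplying the two probabilities gives the claim. $\square$

*Proof of Lemma 3.5.* We must bound $\mathbb E\langle u,P_{O^\star}g\rangle^2$ from below for every unit vector $u$. The basis dual to $(f_j)$ has squared norms $(\Sigma^{-1})_{jj}\le1/(1-r^2)$. Expanding $u$ in that basis shows that $|\langle u,f_h\rangle|\ge\sqrt{1-r^2}/d$ for some $h\in[d]$. Hence $\|P_Ou\|^2\ge(1-r^2)/d^2$ whenever $h\notin O$.

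For each such $O$, apply Lemma A.1 to the event $\{O^\star=O\}$, with $G=g$, $\zeta=\varepsilon_O/\sigma$, $s=\sigma$ and $e=P_Ou/\|P_Ou\|$. Given $\mathcal F$, the event is $\{U>\tau_O\}$ and has probability $\pi_O=\Phi(-\tau_O)$.

By (4), the density of $U$ conditioned on this event is at most $1+(\tau_O)_+$. A variable with density at most $D$ has variance at least $1/(12D^2)$. Therefore
$$\mathbb E\big[\langle u,P_Og\rangle^2\,\mathbf 1\{O^\star=O\}\big]\ge\frac{1-r^2}{d^2}\cdot\frac{\sigma^2}{1+\sigma^2}\cdot\mathbb E\left[\frac{\pi_O}{12(1+(\tau_O)_+)^2}\right].$$
The product of the first two factors is at least $\Gamma^{-2}$.

By hypothesis, $\sum_{O\not\ni h}\mathbb E\pi_O\ge p$. Outcomes with $\pi_O<p/2^{k+1}$ contribute at most $p/2$ to this sum. On the remaining outcomes, (4) gives $(\tau_O)_+^2\le2\ln(2^{k+1}/p)$. Summing over $O\not\ni h$ proves the lemma. $\square$

*Proof of Lemma 3.6.* We work in the whitened coordinates, so that $\Psi$ is a function of $v$. Put $Z=P_{O^\star}g$ and $S=\mathbb E[ZZ^\top]\succeq\lambda I$. Let $b=\mathbb E[(K+y)_+Z]$, and let $\hat b$ be its empirical version. Then $\hat v=\Sigma^{1/2}\hat w$ minimizes $\Psi(\cdot)-\langle\cdot,\hat b\rangle$ over the unit ball.

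**Tails.** Let $M=3\|g\|+\max_O|\varepsilon_O|$. This is a $(3+\sigma)$-Lipschitz function of a standard Gaussian vector, with mean at most $3(1+\sigma)\sqrt d$. For $C_0\ge3$, Gaussian concentration gives
$$\Pr(M>K)\le(\lambda e^{-d})^{(C_0-3)^2/18},\qquad\mathbb E\big[(1+M/K)^4\|g\|^4\big]\le Cd^2.$$
By Cauchy–Schwarz, for large enough $C_0$,
$$\mathbb E\big[(1+M/K)^2\|g\|^2\,\mathbf 1\{M>K\}\big]\le\lambda/2.\tag{9}$$

**Growth.** Let $\|u\|\le2$. Under policy $v+u$, an agent can keep the pattern she chose under $v$. Her best offer is thus at least $y+\langle u,Z\rangle$.

The function $t\mapsto\frac12(K+t)_+^2$ is convex and nondecreasing, and it is quadratic on $[-K,\infty)$. When $M\le K$, both $y$ and $y+\langle u,Z\rangle$ lie in that interval. Hence
$$\Psi(v+u)-\Psi(v)-\langle u,b\rangle\ge\tfrac12\,\mathbb E\big[\langle u,Z\rangle^2\mathbf 1\{M\le K\}\big]\ge\tfrac14\,u^\top Su,$$
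where the last step uses (9) and $\|Z\|\le\|g\|$.

**Error.** Take $u=\hat v-v$. Optimality of $\hat v$ gives $\frac14u^\top Su\le\langle u,\hat b-b\rangle$. By Cauchy–Schwarz,
$$u^\top Su\le16\,(\hat b-b)^\top S^{-1}(\hat b-b).$$
Take expectations and split according to whether $M\le K$. Using $|y|\le M$, $\mathbb E[Z^\top S^{-1}Z]=d$ and (9),
$$\lambda\,\mathbb E\|u\|^2\le\frac{16}n\,\mathbb E\big[(K+y)_+^2\,Z^\top S^{-1}Z\big]\le\frac{16}n\Big(4K^2d+\frac{K^2}2\Big)\le\frac{72K^2d}n.$$
Finally, $\|\hat w-w\|_2^2\le\operatorname{tr}(\Sigma^{-1})\|u\|^2\le d\|u\|^2/(1-r^2)$. Substituting $K$ and using $(1+\sigma^2)d^2/(1-r^2)\le\Gamma^2$ completes the proof. $\square$
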